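# An $n^{1+\epsilon}$-Approximation for Divisible Location-Restricted Stable Matching in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In Location-Restricted Stable Matching (LRSM), each project must be filled by students from a single location. Castro showed that, with $n$ students, minimizing the number of blocking pairs is NP-hard within a factor $n^{1-\epsilon}$. This holds even for divisible instances, where all projects have one capacity that divides every location's population. Whether the bound is tight was left open.

For every fixed $\epsilon>0$, we give a randomized quasi-polynomial-time $n^{1+\epsilon}$-approximation. It applies to all divisible instances, and to all feasible instances whose capacities are bounded by a constant. Hence the best exponent attainable by such algorithms is exactly 1, unless they can solve every problem in NP. For bounded capacities and arbitrary restrictions on teams, the same method approximates within $n^\epsilon$ the number of teams that must be withdrawn to leave a stable matching. We also show that minimizing the number of blocking students is NP-hard within $n^{1-\epsilon}$. Whether our upper bounds hold in polynomial time remains open.

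***Index Terms*—** almost stable matching, approximation algorithms, stable matching lattice, Sherali–Adams hierarchy

## I. Introduction

Gale and Shapley [1] showed that students can always be admitted to colleges without a *blocking pair*, that is, without a student and a college who would both rather be matched to each other. This guarantee can fail once the matching must satisfy side conditions. A standard response is to seek a feasible matching with as few blocking pairs as possible. That objective is hard to approximate for roommates [3], maximum-size matchings [4], lower quotas [5], and forced or forbidden pairs [6].

Castro [2] introduced a side condition that arises in project courses: teammates must belong to the same lab, or *location*. In the resulting problem, LRSM, even feasibility is NP-hard. It becomes easy when all projects have the same capacity and that capacity divides each location's population. For these *divisible* instances, Theorem 2 of [2] rules out a polynomial-time $n^{1-\epsilon}$-approximation unless P = NP.

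A matching can have order $n^2$ blocking pairs, so this leaves the right exponent anywhere between 1 and 2. For lower quotas, the corresponding gap was closed using the Rural Hospitals Theorem [5]. Castro notes that no analogue is known for LRSM and asks whether the lower bound is tight. We know of no earlier approximation with exponent below 2 for general divisible instances.

We show that the exponent is 1 for randomized quasi-polynomial-time algorithms, unless such algorithms exist for all of NP. Our main result, Theorem 2, is an $n^{1+\epsilon}$-approximation of this kind for divisible instances and for feasible instances with bounded capacities. It needs no master lists and no bound on the number or size of locations. Under the same complexity assumption, the NP-hardness in [2] therefore cannot be raised to $n^{1+\epsilon}$.

The algorithm first finds a matching that is exactly stable after a few teams are withdrawn. For bounded capacities, this step allows any rule about which teams are admissible, and it approximates the number of withdrawals within $n^\epsilon$ (Theorem 3). It thus covers students with several locations, a variant proposed in [2]. Finally, Theorem 4 answers another question of [2]: minimizing the number of blocking students is NP-hard within $n^{1-\epsilon}$.

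Our substitute for the Rural Hospitals Theorem is a robust form of the lattice structure of stable matchings. We prove that the places where two almost stable solutions fail to combine are few, even for solutions of a linear relaxation. We then give a rounding procedure for any constraint system with this property (Theorem 1). Each of its rounds combines only polylogarithmically many solutions at any one variable, while shrinking the groups of variables that depend on one another.

Several ingredients come from earlier work.

- Lemma 5 is a quantitative version of the arguments behind Conway's lattice theorem [9] and the Roth–Sotomayor comparison of a college's stable classes [10]. Order statistics of stable matchings appear in [11].
- We use the Sherali–Adams hierarchy [12], correlation reduction by conditioning [13], [14], and the random shifts of Miller, Peng and Xu [15].
- Menon and Larson [7] relate agent deletion to blocking pairs for super-stability. Kamiyama [8] shows that such deletion is easy on one side of the market and NP-complete with budgets on both sides.
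- Dalmau et al. [16] give robust algorithms for constraint languages that include lattice-closed ones. Their domain is fixed, whereas ours grows with $n$.

## II. Preliminaries

### A. Basic Definitions

An instance $I$ has $n$ students, each in one location, and a set of projects whose positive integer capacities sum to $n$. Every agent strictly ranks all agents on the other side. (Counting projects in $n$, as [2] does, changes it by at most a factor of 2.)

A *team* for a project is a set of students whose size is the project's capacity. It is *admissible* if its members share a location. A *feasible matching* gives disjoint admissible teams to all projects. A student $s$ and a project $p$ *block* if $s$ prefers $p$ to the project assigned to $s$, and $p$ prefers $s$ to some member of its team.

Let $\mathrm{bp}(I)$ be the minimum number of blocking pairs in a feasible matching. Let $\mathrm{bs}(I)$ be the minimum number of students who belong to a blocking pair. Clearly $\mathrm{bs}(I)\le\mathrm{bp}(I)$. We call the two minimization problems *Min-BP* and *Min-BS*.

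A *partial matching* gives disjoint admissible teams to some projects and leaves the others empty. It is *internally stable* if no assigned student blocks with a nonempty project. Let $\tau(I)$ be the minimum number of empty projects in an internally stable partial matching.

*Quasi-polynomial* means $2^{(\log n)^{O(1)}}$. Our algorithms succeed with probability at least $2/3$, and their guarantees include the case of optimum zero. Instances below a constant size are solved exhaustively.

### B. Restrictions on Instances

We consider three classes.

- **(A) Divisible.** All projects have the same capacity $c$, which divides every location's population. Here $c$ may grow with $n$.
- **(B) Bounded and feasible.** All capacities are at most a constant $c$, and a feasible matching exists.
- **(C) Bounded with arbitrary teams.** All capacities are at most a constant $c$. In place of the location rule, each project has an arbitrary given list of admissible teams.

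### C. A Starting Example

Take two students and two projects of capacity one. Both students prefer $p_1$, and both projects prefer $s_1$. The matching $\{s_1p_1,s_2p_2\}$ is stable, while $\{s_1p_2,s_2p_1\}$ has one blocking pair.

Let each student name the worse of their two partners, and each project the better one. For two stable matchings, this always produces a stable matching. Here it produces no matching at all, since both students name $p_2$.

The operation fails at two pairs of the first matching. Both members of $s_1p_1$ are worse off in the second matching, so this pair blocks it. Both members of $s_2p_2$ are better off in the second matching, so this pair blocks neither. We will call such failures *clashes*, and bound the second kind in terms of the first.

## III. Rounding Nearly Lattice-Closed Constraints

An *ordered system* consists of a set $V$ of variables with values in $\{1,\dots,D\}$ and a list of constraints. A constraint $C$ involves a set $V_C$ of at most $d$ variables and has a set $R_C$ of allowed tuples. Let $N$ bound $|V|$, $D$ and the number of constraints. The *cost* of an assignment is the number of constraints it violates, and $\mathrm{OPT}$ is the minimum cost.

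A *$k$-local distribution* $X$ gives a probability distribution on assignments to every set of at most $k$ variables, and these distributions agree on intersections. There need not be a joint distribution on all variables. For $k\ge d$, put
$$\mathrm{cost}(X)=\sum_C\Pr[X\text{ violates }C].$$
Minimizing this is a linear program of size $N^{O(k)}$ whose value is at most $\mathrm{OPT}$ [12]. Conditioning a $k$-local distribution on the value of one variable gives a $(k-1)$-local distribution.

A *clash relation* for $C$ is a symmetric relation between distinct tuples of $R_C$ with the following property. If no two tuples in a subset of $R_C$ clash, then everything obtained from that subset by coordinatewise minima and maxima lies in $R_C$.

The system is *$(d,\kappa)$-tame* if there are clash relations such that every $d$-local distribution $X$, with independent copy $\tilde X$, satisfies
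$$\sum_C \Pr[X|_{V_C}\text{ and }\tilde X|_{V_C}\text{ clash}]\le\kappa\,\mathrm{cost}(X).\tag{1}$$

**Theorem 1.** *Fix $d\ge2$, $\kappa\ge 0$ and $0<\epsilon\le1$. There is a randomized algorithm that, given a $(d,\kappa)$-tame ordered system, runs in time $2^{(\log N)^{O(1/\epsilon)}}$ and with probability at least $2/3$ returns an assignment of cost at most $N^\epsilon\,\mathrm{OPT}$.*

We assume throughout that $N$ is large in terms of $d,\kappa,\epsilon$. Set
$$\Lambda=\lceil10\log_2N\rceil,\qquad \delta=\frac1{10\Lambda},\qquad r=100\Lambda^3,$$
$$K=\lceil\Lambda^{20/\epsilon}\rceil,\qquad T=\Lambda\lceil2^{18}\Lambda^3K\ln N\rceil .$$

### A. Preparatory Lemmas

The algorithm stores its current solution as a *formula*, which is a rooted tree whose leaves hold local distributions. An inner node computes its value at a variable $v$ from its children's values at $v$, in one of two ways:

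1. It takes the $j$-th largest value, where $j$ does not depend on $v$.
2. It takes the maximum of a constant $f_v$ and the values of a subset $A(v)$ of its children.

If the leaves are $k$-local, the formula defines a $k$-local distribution. To sample a set of variables, sample the leaves independently on that set and evaluate the tree.

The joint law of any two variables can be computed bottom-up in time polynomial in the size of the formula. Indeed, children are independent, and a dynamic program counts how many of them reach a given threshold in each of the two coordinates.

To *pin* a formula at $v$, draw the value of every leaf at $v$ independently, and condition each leaf on its drawn value. This lowers locality by one. Averaged over the draw, the distribution of the formula is unchanged.

We may also pin *subject to* an event $E$ concerning the root's value at $v$, by redrawing until $E$ holds. The average is then the original distribution conditioned on $E$.

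A formula has *width $w$* if the following hold:

- Its root is of the second kind and has at most $N$ children.
- $|A(v)|\le16\Lambda$ for every $v$.
- Each child belongs to $A(v)$ for at most $w$ variables $v$. These variables form the child's *scope*.

A formula of width less than 1 is just the assignment $(f_v)$.

Let $\mathrm{dep}(U,U')$ be the total variation distance between the joint law of $(U,U')$ and the product of its marginals. By Pinsker's inequality, the mutual information in nats satisfies $I(U;U')\ge2\,\mathrm{dep}(U,U')^2$.

**Lemma 1.** *Let $X$ be a formula of width $w\ge1$ with $(d+T)$-local leaves. By pinning each child of the root at most $T$ times, we can obtain a random formula $Y$ with $\mathbb E\,\mathrm{cost}(Y)=\mathrm{cost}(X)$ that has the following property, except with probability $N2^{-\Lambda}$:*
$$|\{v:\mathrm{dep}(Y_a,Y_v)\ge1/8\}|\le w/K\quad\text{for every }a\in V.\tag{2}$$

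*Proof.* Treat each child $Q$, with scope $S$, separately. Call $u,v\in S$ *linked* if $\mathrm{dep}(Q_u,Q_v)\ge1/(128\Lambda)$, where $u=v$ is allowed. While some $u$ is linked to more than $w/(16\Lambda K)$ variables, pin $Q$ at $u$. Declare failure if $T$ pins do not suffice. Every pin preserves the expected cost.

The potential $\sum_{v\in S}H(Q_v)$ lies between $0$ and $w\ln N$. The leaf values drawn at $u$ determine $Q_u$. Hence a pin at $u$ lowers the potential, in expectation, by at least
$$\sum_{v\in S}I(Q_u;Q_v)\ge\frac{w}{16\Lambda K}\cdot\frac{2}{(128\Lambda)^2}=\frac{w}{2^{17}\Lambda^3K}.$$
From any state, the expected number of further pins is therefore at most $2^{17}\Lambda^3K\ln N$. By Markov's inequality, each block of $T/\Lambda$ pins finishes with probability at least $1/2$. So a child fails with probability at most $2^{-\Lambda}$.

Suppose no child fails. The children are independent, and total variation is subadditive over products and cannot increase under a function. Thus
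$$\mathrm{dep}(Y_a,Y_v)\le\sum_{Q\in A(a)\cap A(v)}\mathrm{dep}(Q_a,Q_v).$$
If the left side is at least $1/8$, then $a$ and $v$ are linked in one of the at most $16\Lambda$ children in $A(a)$. At most $w/K$ variables $v$ qualify. ∎

**Lemma 2.** *Given numbers $\pi_a(v,i)\in[0,1]$ for $a,v\in V$ and $1\le i\le D+1$, we can find shifts $\xi_a\in[0,0.1]$ in expected polynomial time with the following property. For every $(v,i)$, at most $16\Lambda$ of the scores $\pi_a(v,i)+\xi_a$ are within $2\delta$ of the largest.*

*Proof.* We may assume $|V|>16\Lambda$. Put $\xi_a=\delta G_a$, where the $G_a$ are independent nonnegative integers with $\Pr[G_a\ge j]=2^{-j}$. All shifts are at most $0.1$, except with probability $N2^{-\Lambda}$.

Fix $(v,i)$, and let $\mu(\theta)$ be the expected number of scores that are at least $\theta$. Then $\mu(\theta-\delta)\le2\mu(\theta)$ for every $\theta$. Choose the largest multiple $\theta$ of $\delta$ with $\mu(\theta)\ge\Lambda$. It satisfies
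$$\mu(\theta-2\delta)\le8\mu(\theta+\delta)<8\Lambda.$$
Some score reaches $\theta$, except with probability $e^{-\Lambda}$. By the Chernoff bound, at most $16\Lambda$ scores reach $\theta-2\delta$, except with probability $e^{-8\Lambda/3}$.

By a union bound over $(v,i)$, the draw succeeds with probability at least $1/2$. We check it and repeat if necessary. ∎

The next lemma turns the weak dependence in (2) into small width.

**Lemma 3.** *Let $Y$ be a formula with $(d+1)$-local leaves that satisfies (2). We can build a random formula $X'$ of width $w/K$ from at most $Nr$ copies of $Y$, each pinned once, such that*
$$\mathbb E\,\mathrm{cost}(X')\le\Lambda^9\,\mathrm{cost}(Y)+N^{-10}.$$

*Proof.* For each variable $a$, let $m_a$ be the largest $i$ with $\Pr[Y_a\ge i]\ge1/2$, and let $E_a$ be the event $Y_a\ge m_a$. Put
$$\pi_a(v,i)=\Pr[Y_v\ge i\mid E_a],$$
and take shifts $\xi_a$ from Lemma 2.

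Make $r$ copies of $Y$, and independently pin each at $a$ subject to $E_a$. Let $Q^a$ be the node that takes the $\lceil(0.9-\xi_a)r\rceil$-th largest value of these copies.

For each variable $v$, let $f_v$ be the largest $i$ for which some score $\pi_a(v,i)+\xi_a$ is at least $0.9+\delta$. Let $a_v$ be an index with such a score at $i=f_v$. Since $\pi_v(v,m_v)=1$, the number $f_v$ exists and $f_v\ge m_v$. Define
$$A(v)=\{a:\pi_a(v,f_v+1)+\xi_a>0.9-\delta\},$$
$$X'_v=\max\bigl(\{f_v\}\cup\{Q^a_v:a\in A(v)\}\bigr).$$

*Width.* All scores at $(v,f_v+1)$ are below $0.9+\delta$, so Lemma 2 gives $|A(v)|\le16\Lambda$.

If $a\in A(v)$, then
$$\Pr[Y_v>m_v\mid E_a]\ge\pi_a(v,f_v+1)>0.79.$$
On the other hand, $\Pr[Y_v>m_v]<1/2$ and $\Pr[E_a]\ge1/2$. Hence $\mathrm{dep}(Y_a,Y_v)\ge0.29/2>1/8$. By (2), the scope of $Q^a$ has at most $w/K$ variables.

*Cost.* Fix a constraint $C$, and let
$$A_C=\bigcup_{v\in V_C}\bigl(A(v)\cup\{a_v\}\bigr),\qquad |A_C|\le17d\Lambda.$$
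We consider the pinning and the sampling of $V_C$ together. In this experiment, the copies below $Q^a$ are independent samples from $Y$ conditioned on $E_a$.

For $v\in V_C$, Hoeffding's inequality shows that each of the following statements fails with probability at most $e^{-2r\delta^2}=e^{-2\Lambda}$:

- $Q^{a_v}_v\ge f_v$.
- $Q^a_v\le f_v$, for any given $a\in A_C\setminus A(v)$.

When all these statements hold,
$$X'_v=\max_{a\in A_C}Q^a_v\quad\text{for every }v\in V_C.$$
The right side is the same expression in every coordinate, and an order statistic is a maximum of minima. So $X'|_{V_C}$ is obtained by coordinatewise minima and maxima from at most $\rho=17d\Lambda r$ independent tuples. It satisfies $C$ unless one of those tuples violates $C$ or two of them clash.

Each tuple's law is at most twice the law of $Y|_{V_C}$, because $\Pr[E_a]\ge1/2$. Thus $C$ is violated with probability at most
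$$2\rho\Pr[Y\text{ violates }C]+2\rho^2\Pr[Y|_{V_C},\tilde Y|_{V_C}\text{ clash}]+O(\Lambda e^{-2\Lambda}).$$
Sum over $C$ and apply (1) to $Y$. Since $2\rho+2\kappa\rho^2=O(\Lambda^8)$, the bound follows. ∎

### B. The Rounding Algorithm

Let $\ell=\lfloor\log_KN\rfloor+1$.

**Algorithm 1: Rounding a tame system**

1. Find a minimum-cost $(d+\ell(T+1))$-local distribution. Regard it as a formula of width $N$ with one leaf and all $f_v=1$.
2. Repeat $\ell$ times: apply Lemma 1, stopping if it fails, and then apply Lemma 3.
3. Output the constants $f_v$ at the root.

*Proof of Theorem 1.* Each round uses at most $T+1$ units of locality and divides the width by $K$. The final width is less than 1, so the last formula is an assignment. The probability of stopping early is at most $\ell N2^{-\Lambda}\le N^{-8}$.

Count the cost as zero after a failure. By Lemmas 1 and 3, the expected final cost is at most
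$$\Lambda^{9\ell}\bigl(\mathrm{OPT}+\ell N^{-10}\bigr),\qquad\text{where}\quad\Lambda^{9\ell}\le\Lambda^9N^{9\epsilon/20}\le N^\epsilon/10.$$
If $\mathrm{OPT}\ge1$, Markov's inequality shows that the cost exceeds $N^\epsilon\mathrm{OPT}$ with probability at most $1/5$. If $\mathrm{OPT}=0$, the cost is a nonnegative integer of expectation at most $N^{-8}$, so it is zero with probability at least $1-N^{-8}$.

The linear program has size $N^{O(\ell T)}=2^{(\log N)^{O(1/\epsilon)}}$, and the formulas have at most $(2Nr)^{\ell+1}$ nodes. All computed probabilities are rationals of length polynomial in these quantities. Cutting off the sampling loops at a large multiple of the expected running time keeps the success probability above $2/3$. ∎

## IV. Approximability of LRSM Problems

### A. Approximability of Min-BP

**Theorem 2.** *For every fixed $\epsilon>0$, a randomized quasi-polynomial-time algorithm takes an instance $I$ of class (A) or (B) and returns, with probability at least $2/3$, a feasible matching whose number of blocking pairs is at most*
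$$n^{1+\epsilon}\,\mathrm{bs}(I)\le n^{1+\epsilon}\,\mathrm{bp}(I).$$

We express the instance as an ordered system. The construction also covers class (C).

Split each project into as many numbered *seats* as its capacity. A seat has its project's preferences. A student ranks seats first by project and then by number, with lower numbers preferred. Write $t^+$ for the seat following $t$ in the same project.

Each student $s$ has two variables $x_s,x'_s$ whose values are seats, ordered so that **larger means worse for $s$**. Each seat $t$ has two variables $y_t,y'_t$ whose values are students, ordered so that **larger means better for $t$**. The unprimed variables describe the matching, and the primed variables are used to test stability.

In classes (A) and (B), a *run* is a pair $(t,t^+)$. In class (C), a run consists of all seats of one project. The constraints are as follows.

- **Pairing**, for each $(s,t)$: $x_s=t$ if and only if $y_t=s$.
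- **Stability**, for each $(s,t)$: $x'_s\le t$ or $y'_t\ge s$.
- **Copy**, for each $s$ and for each $t$: $x'_s=x_s$, and $y'_t=y_t$.
- **Team**, for each run: the values $y_t$ strictly decrease along the run, and these students share a location. In class (C), they must instead form an admissible team.

We can take $N=5n^2$. Let $d=4$ in classes (A) and (B), and $d=\max(4,c)$ in class (C).

#### 1) Preparatory Lemmas

**Lemma 4.** *In classes (A) and (B), $\mathrm{OPT}\le\mathrm{bs}(I)$. In class (C), $\mathrm{OPT}\le3c\,\tau(I)$. In all three classes, an assignment of cost $k$ yields, in polynomial time, an internally stable partial matching with at most $k$ empty projects.*

*Proof.* Take a feasible matching, and seat each team from best to worst. This defines $x$ and $y$. Set $x'=x$ and $y'=y$, except that $x'_s$ takes its smallest value for every blocking student $s$.

Suppose the stability constraint at $(s,t)$ fails. Then $s$ is not a blocking student, yet $x_s>t$ and $y_t<s$. Earlier seats of the project assigned to $s$ hold better students, so $t$ belongs to another project. That project blocks with $s$, a contradiction. Hence only the copy constraints of blocking students can fail.

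In class (C), start from an internally stable partial matching with $\tau(I)$ empty projects. Fill those projects arbitrarily with the unassigned students. Give each of these students the smallest value of $x'_s$, and each of these seats the largest value of $y'_t$. The same argument shows that all stability constraints hold. At most $3c\,\tau(I)$ copy and team constraints fail.

Conversely, take an assignment of cost $k$. Charge a violated copy constraint of student $s$ to the project containing seat $x_s$. Charge every other violated constraint to the project whose seats it involves. Leave the charged projects empty, and give each uncharged project the students $y_t$ named by its seats.

For a seat $t$ of an uncharged project, the student $s=y_t$ satisfies $x'_s=x_s=t$, and $y'_t=y_t$. The teams are therefore disjoint, and the team constraints make them admissible. If an assigned student $s$ blocked with an uncharged project, some seat $t$ of that project would have $x'_s>t$ and $y'_t<s$. The project would then have been charged. ∎

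**Lemma 5.** *The ordered system is $(d,22)$-tame.*

*Proof.* Stability and copy constraints are closed under minima and maxima, so they need no clashes.

For a team constraint, let two allowed tuples clash if they are incomparable in the coordinatewise order. A set without clashes is a chain, so it is closed under both operations.

For the pairing constraint at $(s,t)$, let two allowed tuples clash if they are incomparable and one of them is $(t,s)$. Consider a set without clashes. If it omits $(t,s)$, then neither $x_s=t$ nor $y_t=s$ occurs in it, and minima and maxima preserve this. If it contains $(t,s)$, every other tuple is strictly above $(t,s)$ in both coordinates or strictly below in both. Minima and maxima preserve this too.

Now let $X$ be a $d$-local distribution of cost $b$, and let $\tilde X$ be an independent copy. Each pointwise inequality below involves at most $d$ variables of each copy, so it is valid for local distributions. Define
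$$\alpha_{st}=\Pr[x_s=t,\ y_t=s],\qquad e_{st}=\Pr[\text{pairing fails at }(s,t)],$$
$$\beta_{st}=\Pr[x_s>t,\ y_t<s],\qquad\gamma_{st}=\Pr[x_s<t,\ y_t>s].$$
The row and column sums of $\alpha$ are at most 1, and $\sum e_{st}\le b$. Also,
$$\bigl(\Pr[x_s=t]-\alpha_{st}\bigr)+\bigl(\Pr[y_t=s]-\alpha_{st}\bigr)=e_{st},\tag{3}$$
and both terms on the left are nonnegative.

*Pairing clashes.* Their expected number is $2(W+G)$, where
$$W=\sum_{s,t}\alpha_{st}\beta_{st},\qquad G=\sum_{s,t}\alpha_{st}\gamma_{st}.$$
The event defining $\beta_{st}$ violates the stability constraint at $(s,t)$, the copy constraint at $s$, or the copy constraint at $t$. Since the row and column sums of $\alpha$ are at most 1, each constraint receives total weight at most 1. Thus $W\le b$. For the same reason,
$$\sum_{s,t}\alpha_{st}\beta_{st^+}\le b,\tag{4}$$
where the sum is over seats that have a successor.

To bound $G$, we evaluate the following quantity in two ways:
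$$\Delta=\sum_s\Pr[x_s<\tilde x_s]-\sum_t\Pr[y_t<\tilde y_t].$$
Expanding over the values of $X$ gives
$$\Delta=\sum_{s,t}\bigl(\Pr[x_s=t]\Pr[x_s>t]-\Pr[y_t=s]\Pr[y_t>s]\bigr).$$
By (3), replacing both equality probabilities by $\alpha_{st}$ changes this sum by at most $b$. Checking the cases in which pairing holds shows that
$$\bigl|\Pr[x_s>t]-\Pr[y_t>s]-(\beta_{st}-\gamma_{st})\bigr|\le e_{st}.$$
Therefore $|\Delta-(W-G)|\le2b$.

Expanding over the values of $\tilde X$ instead gives
$$\Delta=\sum_{s,t}\bigl(\Pr[x_s=t]\Pr[x_s<t]-\Pr[y_t=s]\Pr[y_t<s]\bigr).$$
This time $\Pr[x_s<t]-\Pr[y_t<s]$ is within $e_{st}$ of $\gamma_{st}-\beta_{st}$. Therefore $|\Delta-(G-W)|\le2b$.

The two estimates give $G\le W+2b\le3b$. So the expected number of pairing clashes is at most $8b$.

*Team clashes.* Suppose two allowed tuples on a run are incomparable. After possibly exchanging $X$ and $\tilde X$, the run contains consecutive seats with $y_t>\tilde y_t$ and $y_{t^+}\le\tilde y_{t^+}$. Since $\tilde y_{t^+}<\tilde y_t$, the student $s=\tilde y_t$ satisfies $y_t>s>y_{t^+}$. Each pair $(t,t^+)$ lies in one run, so the expected number of team clashes is at most
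$$2\sum_{s,t}\Pr[y_t=s]\;\Pr[y_t>s>y_{t^+}].\tag{5}$$
Seat $t^+$ immediately follows $t$ on every student's list. Splitting into the cases $x_s<t$, $x_s=t$, $x_s=t^+$ and $x_s>t^+$ gives
$$\Pr[y_t>s>y_{t^+}]\le\gamma_{st}+e_{st}+e_{st^+}+\beta_{st^+}.$$
By (3), replacing $\Pr[y_t=s]$ by $\alpha_{st}$ changes the sum in (5) by at most $b$. With (4), the whole expression (5) is therefore at most $2(b+G+b+b+b)\le14b$.

The total is at most $22b$. ∎

It remains to fill the empty projects without disturbing many others.

**Lemma 6.** *In class (A) or (B), given a partial matching with $k$ empty projects, we can find in polynomial time a feasible matching that retains the given teams at all but $O(k)$ projects. The hidden constant depends on $c$ only in class (B).*

*Proof.* In class (A), the number of unassigned students at each location is a multiple of $c$. Group them into teams and fill the empty projects.

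For class (B), we use the Steinitz lemma [17], in the manner of [18]. It states that vectors in $\mathbb R^q$ with sum zero and sup-norm at most $h$ can be ordered so that every partial sum has sup-norm at most $qh$. We need the following consequence.

> $(\ast)$ Fix integers $q,h\ge1$. If vectors in $\mathbb Z^q$ of sup-norm at most $h$ have sum $\sigma$, and no nonempty subfamily sums to zero, then there are $O(\|\sigma\|_1)$ of them.

If $\sigma=0$, the family is empty. Otherwise, add $\|\sigma\|_1$ signed unit vectors that cancel $\sigma$, and use the Steinitz order. Along any stretch with no added vector, the partial sums are distinct. So each of the at most $\|\sigma\|_1+1$ stretches has length at most $(2qh+1)^q$. This proves $(\ast)$.

Let $z_{li}$ count the teams of size $i$ at location $l$ in the partial matching. Let $z^*_{li}$ count them in some feasible matching. Describe the change from $z$ to $z^*$ by $|z^*_{li}-z_{li}|$ *moves* for each $(l,i)$. A move adds a team and has weight $i$, or removes a team and has weight $-i$. The weights at a location sum to its number of unassigned students, and these numbers total at most $ck$.

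At each location, repeatedly split off a minimal nonempty group of moves of total weight zero. Applying $(\ast)$ to a group with one move deleted shows that every group has $O(1)$ moves. Applying it to the remainders shows that $O(k)$ moves stay ungrouped in total.

Associate with each group the vector in $\mathbb Z^c$ giving its net change in the number of teams of each size. All moves together add exactly the $k$ missing teams, so the group vectors sum to a vector of norm $O(k)$. Discard nonempty families of groups whose vectors sum to zero, for as long as possible. By $(\ast)$, only $O(k)$ groups remain.

Apply the surviving moves to $z$. The resulting counts $z'$ lie between $z$ and $z^*$. They use all students at every location and have the right number of teams of each size. Moreover, $\sum_{l,i}\max(z_{li}-z'_{li},0)=O(k)$.

A dynamic program finds valid counts that minimize this last sum. It processes the locations in order and records how many teams of each size have been used, so it has at most $(n+1)^c$ states per location. We retain $\min(z_{li},z'_{li})$ existing teams for each $(l,i)$, and form the other teams arbitrarily according to $z'$. ∎

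#### 2) The Approximation Guarantee

*Proof of Theorem 2.* We may assume $\epsilon\le1$. By Lemma 5, we can apply Theorem 1 with $\epsilon/4$. By Lemma 4, this yields an internally stable partial matching with $k=O(n^{\epsilon/2})\,\mathrm{bs}(I)$ empty projects. Complete it using Lemma 6.

The retained teams have no blocking pairs among themselves. Every blocking pair therefore involves one of the $O(k)$ other projects or one of its students.

One project and its team belong to $O(n)$ student–project pairs. In class (A), the number is at most $n+c\cdot(n/c)=2n$. In class (B), it is at most $(c+1)n$. The total is $O(n^{1+\epsilon/2})\,\mathrm{bs}(I)$, which is at most $n^{1+\epsilon}\,\mathrm{bs}(I)$ for large $n$. ∎

### B. Withdrawing Teams under Arbitrary Restrictions

**Theorem 3.** *For every fixed $\epsilon>0$, a randomized quasi-polynomial-time algorithm takes an instance $I$ of class (C) and returns, with probability at least $2/3$, an internally stable partial matching with at most $n^\epsilon\,\tau(I)$ empty projects.*

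*Proof.* Assume $\epsilon\le 1$ and apply Theorem 1 with $\epsilon/4$, as Lemma 5 permits. Lemma 4 gives a partial matching with at most $3c(5n^2)^{\epsilon/4}\tau(I)$ empty projects. This is at most $n^\epsilon\tau(I)$ for large $n$. ∎

### C. Inapproximability of Min-BS

The following reduction also gives a self-contained lower bound for Min-BP, for which the factor $n^{1-\epsilon}$ is due to [2]. Its two-state cycles are adapted from [5].

**Theorem 4.** *For every fixed $\epsilon>0$, both Min-BS and Min-BP are NP-hard to approximate within $n^{1-\epsilon}$ on divisible instances. This holds even when every capacity and every location population is 2.*

*Proof.* Assume $\epsilon\le1$. Take a 3-CNF formula with $z$ variables and clauses in total, and put $B=\lceil(18z)^{3/\epsilon}\rceil$. Each location is a *pair*, consisting of a first and a second student with the same preferences. We first describe *core* agents, each with a short list.

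*Variables.* Each variable has pairs $g_1,\dots,g_{2B}$ and projects $h_1,\dots,h_{2B}$, with indices modulo $2B$.

- For $j\le B$, pair $g_j$ belongs to the positive literal. Its *upper* project is $h_j$ and its *lower* project is $h_{j+1}$.
- For $j>B$, pair $g_j$ belongs to the negative literal. Its upper project is $h_{j+1}$ and its lower project is $h_j$.

Project $h_j$ lists the students of $g_{j-1}$ and $g_j$. If it is the lower project of exactly one of these pairs, it lists that pair first. The cycle has two perfect matchings. In each, the pairs of one literal receive their upper projects and the other pairs receive their lower projects. We call the former literal *true*.

*Clauses.* Each clause has three *witness* projects, one for each of its literals. It also has two *strong* pairs and one *weak* pair, which list these three witnesses.

A witness of literal $\lambda$ lists its clause's strong students, then the first students of the pairs of $\lambda$, and then its clause's weak students. A pair of $\lambda$ lists its upper project, then all witnesses of $\lambda$, and then its lower project.

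*Padding.* There are equally many core pairs and core projects, say $N_0$, and $N_0\ge B$. Add $2N_0$ dummy pairs and $2N_0$ dummy projects. Dummy pair $i$ ranks all core projects first and dummy project $i$ next. A core project ranks its short list first, then all first students of dummy pairs, and then everyone else. A core student ranks their short list first. All remaining choices of order are arbitrary. The number of students is $n=6N_0\le18Bz$.

*Satisfiable formulas.* Match each cycle according to a satisfying assignment. Give each weak pair to a witness of a true literal, and the strong pairs to the other witnesses. Match dummy pair $i$ to dummy project $i$.

Any blocking pair now consists of core agents on each other's short lists. In a cycle, only $h_1$ is the upper project of both its pairs, so the cycle has at most two blocking pairs. A clause gadget has at most 18. No witness blocks with a cycle student, because it either holds a strong pair or its literal is true. Hence $\mathrm{bs}(I)\le\mathrm{bp}(I)\le18z$.

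*Unsatisfiable formulas.* Take any feasible matching. Suppose first that some core project holds a student outside its short list. It then holds a student ranked below all first dummy students. At least $N_0$ dummy pairs are assigned to dummy projects, and all their first students block with this core project.

Otherwise, every cycle is in one of its two states, and every witness holds a pair from its own clause. Some clause is false. Its weak pair is held by a witness of a false literal, and the $B$ first students of that literal block with this witness.

In both cases, $\mathrm{bp}(I)\ge\mathrm{bs}(I)\ge B$.

*The gap.* Since $n\le 18Bz$ and $n\ge B\ge(18z)^{3/\epsilon}$, we have
$$\frac{B}{18z}\ge\frac{n}{(18z)^2}>n^{1-\epsilon}.\qquad∎$$

**Corollary 1.** *Suppose NP has no bounded-error randomized quasi-polynomial-time algorithms. Then the infimum of the exponents $\eta$ for which Min-BP on divisible instances has a randomized quasi-polynomial-time $n^\eta$-approximation is exactly 1.*

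*Proof.* Combine Theorems 2 and 4. ∎

## V. Concluding Remarks

Our upper bounds do not run in polynomial time. The cost comes from the polylogarithmic number of conditionings in Algorithm 1. A polynomial-time version of Theorem 1 would immediately give polynomial-time versions of Theorems 2 and 3. We also do not know whether the factor $n^\epsilon$ can be replaced by a polylogarithmic one.

For students with several locations and bounded capacities, Theorem 3 applies, but the proof of Lemma 6 does not. The students left over after the withdrawals may be unable to form teams without many further changes. The approximability of Min-BP in that model is not settled here.
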